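# TriProbe: Dimension-Free Incentive Design from Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pricing, tolling and subsidy design, a leader posts an incentive vector in $\mathbb R^d$ and observes only the best response of a follower whose costs and constraints are private. The leader's loss is in general nonsmooth and nonconvex. The best guarantee we know for reaching a $(\delta,\epsilon)$-Goldstein stationary point from this feedback is $O(d\,\delta^{-1}\epsilon^{-3})$ queries. We show that the factor $d$ is unnecessary and that the exponent of $\epsilon$ can be halved. First, we place the central difference used in Hessian-free federated meta-learning inside a Lagrangian, which yields a smooth surrogate without any regularity of the response's Jacobian. Next, we develop TriProbe, which needs $O(\delta^{-1}\epsilon^{-3/2}+\sqrt M\,\delta^{-1/2}\epsilon^{-2})$ responses in expectation, where $M$ is the smoothness constant of the leader's objective. Finally, we prove that every randomized algorithm needs $\Omega(\delta^{-1}\epsilon^{-3/2})$ responses for small $\epsilon\le\delta$, even when the leader's objective is linear. In particular, the dimension-free query complexity at $\delta=\epsilon$ is $\Theta(\epsilon^{-5/2})$.

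## I. Introduction

Incentive design is a basic form of Stackelberg optimization. A seller sets prices and sees demand [2], [4], or an operator sets tolls and sees traffic [3]. Each observation requires a live experiment, so the number of observations is the main cost. The number $d$ of goods or links can be very large.

Unless the leader's problem has hidden convexity, one must settle for a stationary point. The leader's loss also has kinks wherever the follower's active constraints change, so the appropriate notion is Goldstein stationarity [6]. This leads to the question we study: *how many best responses are needed to find a stationary incentive, and must this number grow with the dimension?*

The standard approach treats each response as one evaluation of the leader's loss and runs a zeroth-order method [5], [8]. This costs $O(d\,\delta^{-1}\epsilon^{-3})$ queries [7], and linear dependence on $d$ is unavoidable for generic Lipschitz losses [10]. Even exact gradients of a generic loss leave a cost of $\Omega(\delta^{-1}\epsilon^{-3})$ [9].

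We get past both barriers with an idea from AugFL, the federated meta-learning method of Yue et al. [1]. That method splits its objective using auxiliary variables and multipliers, and it replaces a Hessian–vector product by a central difference of two gradients. A best response is also a gradient, so the same difference can be formed from two responses.

The analysis in [1] treats the difference as an approximation and controls its error through a Lipschitz Hessian. Here that Hessian need not exist. We instead insert the difference into the Lagrangian itself and keep its width fixed. The stationary value of the resulting Lagrangian is a smooth function whose gradients certify Goldstein stationarity of the original loss.

Our contributions are as follows, with $\Delta$ the initial optimality gap.

- We give a randomized algorithm that always returns a $(\delta,\epsilon)$-stationary point and uses $O(\Delta\delta^{-1}\epsilon^{-3/2}+\Delta\sqrt M\delta^{-1/2}\epsilon^{-2})$ responses in expectation. It tolerates response errors of a size independent of $d$.
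- We give a deterministic variant that uses $O(\Delta\delta^{-1}\epsilon^{-2}+\Delta M\epsilon^{-3})$ responses.
- We prove a lower bound of $\Omega(\Delta\delta^{-1}\epsilon^{-3/2})$ for all randomized algorithms when $\Delta\epsilon\le\delta\le c\Delta$. It matches the upper bound up to an absolute constant whenever also $M\delta\le\epsilon$.

Section II discusses earlier work. Section III presents the problem and the algorithm, and Section IV proves the bounds. Section V gives instances of the model, and Section VI concludes.

## II. Related Work

**Optimization from best responses.** Bhaskar et al. [3] induce a target flow without knowing the latencies. Roth et al. [2] optimize objectives that become concave when written in terms of the follower's action. Ji et al. [4] maximize welfare by using the fact that demand is a gradient of a conjugate function. For nonconvex objectives, Maheshwari et al. [5] use a two-point zeroth-order estimator, with dimension-dependent guarantees. First-order bilevel methods [8], [18] allow more general coupling, but they query gradients of the follower's objective.

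**Goldstein stationarity.** Zhang et al. [6] established the rate $\delta^{-1}\epsilon^{-3}$ with gradients, and Kornowski [9] proved it optimal. Cutkosky et al. [19] obtained this rate with noise and faster rates for smooth functions. For general Lipschitz functions, deterministic algorithms cannot be dimension-free [11], and they can need exponentially many queries [12]. Our results do not contradict these lower bounds, because a response carries more information than a value of the loss.

**Differentiation by perturbation.** The difference estimator is not new. Its use in [1] follows Hessian-free MAML [13], and Domke [14] used the symmetry of a solution map's Jacobian in the same way. Perturbed solutions have been identified as exact gradients of surrogate losses in [15]–[18], and Lemma 1 is a variant of that principle. What we add is a dimension-free link between such a surrogate and the Goldstein subdifferential, together with matching query bounds.

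**Acceleration and lower bounds.** Our iteration combines exponentially distributed extrapolation [20], [21] with restarts [22]. The lower bound uses zero-chains and long quadratic links [23], smoothed progress indicators [24], and random rotations with dead zones [25]. All the statements we need are proved below.

## III. Incentive Design from Best Responses

### A. Problem Formulation

The leader posts $\theta\in\mathbb R^d$, a vector of subsidies or negative prices. The follower has a closed convex feasible set $Y$ and a closed strongly convex cost $c_f$, and responds with
$$
y(\theta)=\arg\max_{y\in Y}\{\langle\theta,y\rangle-c_f(y)\}.
$$
Let $\Phi(\theta)$ be the maximum value. By conjugate duality, $y=\nabla\Phi$ and $y$ is Lipschitz. The leader knows its own objective $h$ and wishes to solve
$$
\min_\theta\;F(\theta):=h(\theta,y(\theta)).\tag{1}
$$
A query at any $\theta\in\mathbb R^d$ returns $y(\theta)$. Neither $c_f$ nor $Y$ is available.

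The gradient structure matters. For any $1$-Lipschitz $f$, the map $y(\theta)=\theta/2+f(\theta)e_1/4$ is Lipschitz and strongly monotone. With $h=y_1-\theta_1/2$ it gives $F=f/4$, and a response reveals only $f(\theta)$. Without the gradient structure, Problem (1) therefore contains all of zeroth-order optimization.

### B. TriProbe: A Difference-Based Algorithm

Introduce a copy $p$ of the response and a multiplier $r$ for the constraint $p=\nabla\Phi(\theta)$. The Lagrangian is $h(\theta,p)+\langle r,\nabla\Phi(\theta)-p\rangle$. Its only nonsmooth term is a directional derivative of $\Phi$. Replacing that term by a central difference of width $t$ gives
$$
\mathcal L_t(\theta,p,r)=h(\theta,p)-\langle r,p\rangle+\frac{\Phi(\theta+tr)-\Phi(\theta-tr)}{2t}.\tag{2}
$$
The partial derivatives of $\mathcal L_t$ involve only $h$ and responses. This suggests the following two steps.

**1) Probing.** Write $\hat y$ for observed responses. Query $\theta$, set $r=\nabla_yh(\theta,\hat y(\theta))$, query $\theta\pm tr$, and form
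$$
g(\theta)=\nabla_\theta h(\theta,\hat y(\theta))+\frac{\hat y(\theta+tr)-\hat y(\theta-tr)}{2t}.\tag{3}
$$

**2) Momentum update.** Accumulate these vectors in a momentum variable. Large momentum indicates progress and triggers a restart. Momentum that stays small for a whole epoch certifies stationarity.

**Algorithm 1: TriProbe.** The inputs are a starting point and parameters $t,\eta,K,V$.

1. Let $\theta_0$ be the current point and set $v_0=0$. Draw independent $\xi_0,\dots,\xi_{K-1}\sim\mathrm{Exp}(1)$.
2. For $k=0,\dots,K-1$, set
$$
\phi_k=\theta_k+\xi_kv_k,\quad g_k=g(\phi_k),\quad\theta_{k+1}=\phi_k-\eta g_k,\quad v_{k+1}=v_k-\eta g_k,
$$
and *break* if $\|v_{k+1}\|\ge V$.
3. If there was no break and $\sum_k\xi_k\le4K$, *return* $\theta_0$. Otherwise begin a new epoch at the last computed $\theta_{k+1}$.

## IV. Performance Analysis

We first bound the number of queries made by TriProbe and then prove the lower bound.

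### A. Convergence Properties

**Definition 1 (Goldstein stationarity).** Let $\partial_\delta F(\theta)$ be the convex hull of the Clarke subdifferentials of $F$ at points within distance $\delta$ of $\theta$. This set is compact. The point $\theta$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta F(\theta))\le\epsilon$.

**Assumption 1 (Response).** The map $y=\nabla\Phi$ is $1$-Lipschitz and takes values in a convex set $Y$.

**Assumption 2 (Objective).** The function $h$ is continuously differentiable. On $\mathbb R^d\times Y$, its gradient is $M$-Lipschitz and $\|\nabla_yh\|\le1$. At the starting point, $F-\inf F\le\Delta$.

The two unit constants can be arranged by rescaling $y$ and $h$. The upper bounds do not use convexity of $\Phi$.

**Assumption 3 (Parameters).** We have $0<\epsilon\le1$, $0<\delta\le\Delta$, and
$$
t=\min\Big\{\frac\delta4,\frac{\epsilon}{128M}\Big\},\qquad\eta=\frac t4,\qquad K=\Big\lfloor\sqrt{\frac{\delta}{5\eta\epsilon}}\Big\rfloor,\qquad V=\frac{\eta K\epsilon}2,
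$$
with $t=\delta/4$ if $M=0$. Each observed response lies in $Y$ and is within $t\epsilon/128$ of the true response.

These choices give $K\ge1$. The first lemma shows that (3) is close to the gradient of a single smooth function.

**Lemma 1.** Under Assumptions 1–3, there is a function $F_t$ with $(2/t)$-Lipschitz gradient such that, for all $\theta$,
$$
|F_t(\theta)-F(\theta)|\le t,\qquad\|g(\theta)-\nabla F_t(\theta)\|\le\epsilon/32.
$$

The second lemma shows that the same vector is nearly a Goldstein subgradient of $F$.

**Lemma 2.** Under Assumptions 1–3, $\operatorname{dist}(g(\theta),\partial_{2t}F(\theta))\le\epsilon/16$ for all $\theta$.

Individual steps need not decrease $F_t$, so we bound the progress of a whole epoch.

**Lemma 3.** Under Assumptions 1–3, let $\theta_+$ be the last iterate of an epoch started at $\theta_0$, and let $D=V^2/(2\eta)$. Then $D\ge\delta\epsilon/160$ and, conditionally on the past,
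$$
\mathbb E\,F_t(\theta_+)\le F_t(\theta_0)-D\big(\tfrac12-\mathbb P(\text{the epoch returns})\big).
$$

All lemmas are proved in the Appendix.

**Theorem 1 (Query complexity).** Under Assumptions 1–3:

(i) Any point returned by Algorithm 1 is $(\delta,\epsilon)$-stationary for $F$.

(ii) The expected number of queries is
$$
O\Big(\frac{\Delta}{\delta\,\epsilon^{3/2}}+\frac{\Delta\sqrt M}{\sqrt\delta\,\epsilon^{2}}\Big).
$$

*Proof.* For (i), consider the returning epoch. All its momenta have norm below $V$, and the updates give
$$
\phi_k-\theta_0=v_k+\sum_{j\le k}\xi_jv_j.
$$
Hence $\|\phi_k-\theta_0\|\le5KV\le\delta/2$. Since $2t\le\delta/2$, Lemma 2 places every $g_k$ within $\epsilon/16$ of the convex set $\partial_\delta F(\theta_0)$. The same holds for their average, whose norm is $\|v_K\|/(\eta K)<\epsilon/2$.

For (ii), let $J$ be the number of epochs. By Lemma 1, $F_t$ never falls more than $\Delta+2t\le3\Delta/2$ below its starting value. Summing Lemma 3 over the first $n$ epochs gives
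$$
D\sum_{j=1}^n\Big(\tfrac12\mathbb P(J\ge j)-\mathbb P(J=j)\Big)\le\frac{3\Delta}2.
$$
Letting $n\to\infty$ yields $\mathbb EJ\le2+3\Delta/D\le482\Delta/(\delta\epsilon)$. An epoch makes at most $3K$ queries, and
$$
K\le\sqrt{\delta/(t\epsilon)}\le2\epsilon^{-1/2}+12\sqrt{M\delta}/\epsilon.\qquad\blacksquare
$$

By Markov's inequality, stopping at ten times this bound succeeds with probability at least $9/10$. Randomness is needed only for the acceleration, as the next result shows.

**Corollary 1 (Deterministic variant).** Under Assumptions 1–3, iterate $\theta\leftarrow\theta-\eta g(\theta)$ until $\|g(\theta)\|\le\epsilon/2$. This finds a $(\delta,\epsilon)$-stationary point with $O(\Delta\delta^{-1}\epsilon^{-2}+\Delta M\epsilon^{-3})$ queries.

*Proof.* By Lemma 1, each step decreases $F_t$ by at least $\frac34\eta\|g\|^2-\frac{\eta\epsilon}{32}\|g\|\ge\eta\epsilon^2/8$. There are therefore at most $48\Delta/(t\epsilon^2)$ steps. Lemma 2 shows that the last point is stationary. ∎

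### B. Optimality

We build a follower whose responses reveal one group of coordinates per query. Below, $C$ denotes absolute constants.

**Linear ingredients.** Fix integers $m,k\ge1$ and put $\lambda=1/(18k^2)$. The variable is $x=(z,u)\in\mathbb R^n$, where $z=(z_1,\dots,z_m)$, $z_j\in\mathbb R^{3k}$ and $u\in\mathbb R^m$. Let $A$ act on each block $z_j$ as the Laplacian of the path on $3k$ vertices. Let $e,e'\in\mathbb R^{3k}$ be the normalized indicators of the first $k$ and the last $k$ coordinates.

**Scalar ingredients.** Fix smooth functions with bounded derivatives as follows.

- $\Gamma=0$ on $(-\infty,1]$, $\Gamma=1$ on $[2,\infty)$, and $0\le\Gamma'\le2$. Write $\bar\Gamma=1-\Gamma$.
- $|\psi|\le1$, and $\psi(a)=a/9$ on $[-1,1]$.
- $\Upsilon(0)=\Upsilon'(0)=0$ and $0\le\Upsilon'\le1$, with $\Upsilon'=1$ on $(-\infty,-1]\cup[1,2]$ and $\Upsilon'=0$ on $[3,\infty)$.
- $\sigma$ is nondecreasing and eventually constant, and $\sigma(a)=a$ on $[0,200]$.

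Put $\gamma_0=1$, $\gamma_j=\Gamma(u_j)$, and
$$
b_j(u)=\gamma_{j-1}\,\bar\Gamma\Big(1+\sum_{i\ge j}\gamma_i^2\Big)\big(e+\psi(u_j)e'\big),\qquad1\le j\le m.
$$
Let $H$ be the Huber function with $H(0)=0$ whose gradient is the projection onto the ball of radius $10$. For a sufficiently large absolute constant $\Lambda$, define
$$
S(x)=\sigma\big(\tfrac12z^\top Az\big),\qquad N(x)=H(z)-\bar\Gamma\big(\|z\|/10\big)\langle b(u),z\rangle-\Lambda\sum_j\Upsilon(u_j).
$$
The function $S$ carries a signal along each block. It must be bounded independently of $m$, so that it can be embedded in a Lipschitz response. The factor $\bar\Gamma$ in $b_j$ makes this possible by switching off completed blocks.

Order the coordinates in $T=m(k+2)$ groups, block by block. Block $j$ contributes its first $k$ coordinates as one group, then $k$ singletons, then its last $k$ coordinates together with $u_j$. Let $X_i$ be the span of the first $i$ groups and $\Pi_i$ the projection onto it, with $X_0=\{0\}$ and $\Pi_{T+1}=I$. Call $f$ a *chain* if $\nabla f(X_i)\subseteq X_{i+1}$ for all $i<T$.

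**Lemma 4.** The following hold.

(i) $S(0)=N(0)=0$, $0\le S\le C$, $\|\nabla S\|\le C$, $N\ge-Cm$ and $\|\nabla N\|\le C\sqrt m$. Both gradients are $C$-Lipschitz.

(ii) $S$ and $N$ are chains.

(iii) Let $c_0=1/200$. Suppose $u_m<1$, $0\le\omega\le c_0/20$ and $w\ge0$, with $w=1$ if $\|z\|\le9$. Then
$$
\big\|(wAz/\lambda,\,0)+\nabla N(x)+\omega x\big\|\ge c_0.
$$

To handle randomized algorithms, we make chains insensitive to small coordinates.

**Lemma 5.** Let $f$ be a chain with $1$-Lipschitz gradient, and let $\tau>0$. There is a function $\tilde f$ with $C$-Lipschitz gradient such that $|\tilde f-f|\le Cn\tau^2$ and $\|\nabla\tilde f-\nabla f\|\le C\sqrt n\,\tau$. Moreover, $\tilde f(x)=\tilde f(\Pi_{i+1}x)$ whenever all coordinates of $x$ outside $X_i$ have absolute value below $\tau$.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$ and $\Delta\epsilon\le\delta\le c\Delta$. There are a dimension $d$, polynomial in $1/\epsilon$, and a linear objective $h$ such that every randomized algorithm making at most
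$$
c\,\Delta\,\delta^{-1}\epsilon^{-3/2}
$$
queries fails, with probability at least $9/10$, to output a $(\delta,\epsilon)$-stationary point for some follower. That follower has a smooth strongly convex cost, and Assumptions 1 and 2 hold with $M=0$ and starting point $0$. The conclusion holds even if queries return both $y(\theta)$ and $\Phi(\theta)$ exactly.

*Proof.* **Step 1: The potential.** Suppose $m\le\lambda^{-2}$. Let $c_1\le1/4$ be an absolute constant, fixed in Step 2. After rescaling by a constant, apply Lemma 5 with $\tau=c_1\lambda/\sqrt n$. This gives $\tilde S,\tilde N$ whose values and gradients are within $Cc_1\lambda$ of those of $S,N$.

Write $\theta=(\vartheta,s)\in\mathbb R^{d-1}\times\mathbb R$ and $x=U^\top\vartheta$, where $U$ has $n$ orthonormal columns. For $R\ge1$, set
$$
a_1=s\,\bar\Gamma(\|\theta\|/R),\qquad a_2=a_1\bar\Gamma(|s|),\qquad\Psi_0=a_1\lambda\tilde N(x)+a_2\tilde S(x).
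$$
The function $\Psi_0$ vanishes for $\|\theta\|\ge2R$. Inside that ball we have the following bounds.

| Function | Value | Gradient | Lipschitz constant of gradient |
|---|---|---|---|
| $a_1$ | $CR$ | $C$ | $C/R$ |
| $\lambda\tilde N$ | $CR$ | $C$ | $C\lambda$ |
| $a_2$ and $\tilde S$ | $C$ | $C$ | $C$ |

Since $x$ does not depend on $s$, the function $\partial_s\Psi_0$ is continuously differentiable. Its gradient is bounded by an absolute constant $C_1$ that does not depend on $R$.

Set $L=4(C_1+1)$, $R_0=20L/(c_0\lambda)$, $R=R_0+2$ and $\rho=(R_0^2+\|\theta\|^2)^{1/2}$. Define $\beta$ by $\beta(0)=0$ and $\beta'(s)=L\max\{-1,\min\{4s,1\}\}$. Put
$$
\Psi=\Psi_0+\int_0^s\beta+Ls\rho,\qquad G=\partial_s\Psi=\partial_s\Psi_0+\beta(s)+L\Big(\rho+\frac{s^2}\rho\Big).
$$
Because $R\lambda\le C$ and $\|\nabla^2(s\rho)\|\le3$, the gradient $\nabla\Psi$ is $C_2$-Lipschitz for an absolute constant $C_2$.

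The $s$-derivative of the last term of $G$ has the sign of $s$. Its $\vartheta$-gradient is $\lambda\omega(\theta)\vartheta$, where
$$
\omega(\theta)=\frac{L(1-s^2/\rho^2)}{\lambda\rho}\in[0,c_0/20].
$$
Since $\beta(s)\ge L(|s|-1/8)$, we have $G(\vartheta,s)\ge G(\vartheta,0)-C$. At $s=0$ we have $\partial_s\Psi_0=\bar\Gamma(\|\vartheta\|/R)(\lambda\tilde N+\tilde S)$. Therefore
$$
G(0)-\inf G\le C(\lambda m+1).\tag{4}
$$

**Step 2: No early stationary point.** We claim that
$$
\|\theta\|>2R\ \text{ or }\ u_m<1\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_{c_1}G(\theta))\ge c_0\lambda/2.\tag{5}
$$

If $|s|\ge1/2$, then $\operatorname{sign}(s)\,\partial_sG\ge L-C_1\ge1$ throughout the ball of radius $c_1$ around $\theta$.

If $|s|<1/2$ and $\|\vartheta\|\ge R_0+1$, then throughout that ball the last term of $G$ has derivative at least $L/4$ in the direction $\vartheta/\|\vartheta\|$. The derivative of $G$ in that direction is at least $L/4-C_1=1$.

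In the remaining case $\|\theta\|<2R$, so $u_m<1$. Also $\partial_s\Psi_0=\lambda\tilde N+\tilde S$ throughout the ball. Any $\zeta\in\partial_{c_1}G(\theta)$ is a convex combination $\sum_i\mu_i\nabla G(\theta^i)$ over points of the ball. Let $x^i=(z^i,u^i)=U^\top\vartheta^i$, and put
$$
\sigma_i=\sigma'\big(\tfrac12z^{i\top}Az^i\big),\qquad w=\sum_i\mu_i\sigma_i,\qquad\bar z=\frac1w\sum_i\mu_i\sigma_iz^i,
$$
with $\bar z=z$ if $w=0$. Set $\bar x=(\bar z,u)$, so that $\|x^i-\bar x\|\le2c_1$.

We have exactly $\sum_i\mu_i\nabla S(x^i)=(wA\bar z,0)$. With $\bar\omega=\sum_i\mu_i\omega(\theta^i)$, it follows that
$$
\big\|\lambda^{-1}U^\top\zeta_\vartheta-(wA\bar z/\lambda,0)-\nabla N(\bar x)-\bar\omega\bar x\big\|\le Cc_1.
$$
If $\|\bar z\|\le9$, then every $\|z^i\|\le10$, and $\|A\|\le4$ gives $w=1$. Thus Lemma 4(iii) applies at $\bar x$. Choosing $c_1$ so that $Cc_1\le c_0/2$ proves (5).

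**Step 3: Hiding the chain.** Draw $U$ uniformly at random. Consider an algorithm that makes $T-1$ queries to $(\Psi,\nabla\Psi)$, and regard its output as query $T$.

Define a simulated run in which query $i$ is answered using $\tilde S\circ\Pi_i$ and $\tilde N\circ\Pi_i$ in place of $\tilde S$ and $\tilde N$. In this run, query $i$ depends only on the algorithm's seed and on the columns of $U$ indexed by $X_{i-1}$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $d-1-n$.

If the query has norm at most $2R$, Chebyshev's inequality shows that the corresponding coordinate of $x$ has absolute value at least $\tau$ with probability at most $4R^2/(\tau^2(d-1-n))$. Take $d=1+n+\lceil40TnR^2/\tau^2\rceil$. With probability at least $9/10$, none of these at most $Tn$ events occurs.

In that case Lemma 5 and induction show that the true and simulated runs coincide. The output then satisfies the hypothesis of (5). Averaging over $U$, this happens with probability at least $9/10$ for some fixed $U$.

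**Step 4: Scaling.** Let $a=\delta/c_1$, and define
$$
\Phi(\theta)=\frac{\|\theta\|^2}4+\frac{a^2}{4C_2}\Psi(\theta/a),\qquad h(\theta,y)=y_d-\frac{\theta_d}2.
$$
The function $\Phi$ is $\frac14$-strongly convex and $\frac34$-smooth. It is therefore the value function of a follower with $Y=\mathbb R^d$ and the smooth strongly convex cost $\Phi^*$. The leader's loss is $F(\theta)=aG(\theta/a)/(4C_2)$.

Let $k$ be the largest integer with $c_0\lambda/(8C_2)>\epsilon$. For small $c$ we have $k=\Theta(\epsilon^{-1/2})$ and $\lambda=\Theta(\epsilon)$. Let $m=\lfloor c_2\Delta/(\delta\epsilon)\rfloor$ for a small absolute constant $c_2$.

The condition $\Delta\epsilon\le\delta$ gives $m\le c_2\epsilon^{-2}\le\lambda^{-2}$. By (4), the gap of $F$ is at most $C(c_2\Delta+\delta)\le\Delta$. For small $c$ we also have $m\ge1$ and $T-1\ge c\Delta\delta^{-1}\epsilon^{-3/2}$. By (5) and Step 3, the output fails to be $(\delta,\epsilon)$-stationary with probability at least $9/10$. ∎

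For fixed $M$ and $\Delta$ and for $\delta=\epsilon\to0$, Theorems 1 and 2 give the complexity $\Theta(\epsilon^{-5/2})$. If $\Delta>1$, the lower bound is applied with gap $1$. For affine objectives, the two bounds match throughout $\Delta\epsilon\le\delta\le c\Delta$.

## V. Practical Instantiation

**Markets and networks.** The total response of several followers is the gradient of the sum of their value functions. Aggregate demand therefore suffices. In nonatomic routing, equilibrium link flows minimize the Beckmann potential plus a linear toll term [26]. Assumption 1 then holds, after rescaling, if the latency slopes are bounded below by a positive constant.

When $Y$ is bounded, Assumption 2 covers any smooth cost of the response plus a smooth cost of the incentives. A payment term $\langle\theta,y\rangle$ is covered after $\theta$ is smoothly truncated outside a bounded region.

**Federated meta-learning.** The adaptation map $\theta-\alpha\nabla L_i(\theta)$ in [1] is the gradient of $\|\theta\|^2/2-\alpha L_i(\theta)$. Suppose the losses and the regularizer have Lipschitz gradients and the query losses are Lipschitz. After rescaling, each client's objective has the form (1), with no assumption on its Hessian.

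**Corollary 2.** Let $F=\sum_iw_iF_i$ be a convex combination with initial gap at most $\Delta$. Suppose each $F_i$ satisfies Assumptions 1–3, apart from the gap condition. Algorithm 1 with $g=\sum_iw_ig^{(i)}$, where $g^{(i)}$ is (3) for $F_i$, returns a point with
$$
\operatorname{dist}\Big(0,\sum_iw_i\,\partial_\delta F_i(\theta)\Big)\le\epsilon.
$$
The expected number of queries per client obeys Theorem 1(ii).

*Proof.* The conclusions of Lemma 1 are preserved by convex combinations, so Lemma 3 and the query bound are unchanged. In the proof of Theorem 1(i), apply Lemma 2 to each client separately. ∎

For several clients, this termwise condition is weaker than Goldstein stationarity of the sum.

## VI. Conclusion

A leader who sees only best responses can reach a stationary incentive with a number of queries independent of the dimension. The rate $\Delta\delta^{-1}\epsilon^{-3/2}$ is optimal when $M\delta\le\epsilon$ and $\Delta\epsilon\le\delta\le c\Delta$. We have not proved optimality when $M\delta\gg\epsilon$ or $\delta\ll\Delta\epsilon$, nor for the deterministic variant. The method also requires that the leader can perturb every coordinate of the incentive in both directions.

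## References

[1] S. Yue, Z. Qin, Y. Deng, J. Ren, Y. Zhang, and J. Zhang, "AugFL: Augmenting federated learning with pretrained models," arXiv:2503.02154, 2025.

[2] A. Roth, J. Ullman, and Z. S. Wu, "Watch and learn: Optimizing from revealed preferences feedback," *STOC*, 2016.

[3] U. Bhaskar, K. Ligett, L. J. Schulman, and C. Swamy, "Achieving target equilibria in network routing games without knowing the latency functions," *FOCS*, 2014.

[4] Z. Ji, R. Mehta, and M. Telgarsky, "Social welfare and profit maximization from revealed preferences," *WINE*, 2018.

[5] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, and E. Mazumdar, "Follower agnostic methods for Stackelberg games," arXiv:2302.01421, 2023.

[6] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," *ICML*, 2020.

[7] G. Kornowski and O. Shamir, "An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization," *JMLR*, 2024.

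[8] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, "First-order methods for linearly constrained bilevel optimization," *NeurIPS*, 2024.

[9] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

[10] Y. Xia and X.-T. Yuan, "On global joint lower bounds in zeroth-order nonconvex optimization," arXiv:2610.19652, 2026.

[11] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," *COLT*, 2023.

[12] Y. Ding and Y.-X. Yuan, "Exponential deterministic query complexity of Goldstein stationarity," arXiv:2609.38082, 2026.

[13] A. Fallah, A. Mokhtari, and A. Ozdaglar, "On the convergence theory of gradient-based model-agnostic meta-learning algorithms," *AISTATS*, 2020.

[14] J. Domke, "Implicit differentiation by perturbation," *NeurIPS*, 2010.

[15] M. Vlastelica, A. Paulus, V. Musil, G. Martius, and M. Rolínek, "Differentiation of blackbox combinatorial solvers," *ICLR*, 2020.

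[16] B. Scellier and Y. Bengio, "Equilibrium propagation: Bridging the gap between energy-based models and backpropagation," *Frontiers in Computational Neuroscience*, 2017.

[17] A. Paulus, G. Martius, and V. Musil, "LPGD: A general framework for backpropagation through embedded optimization layers," *ICML*, 2024.

[18] J. Kwon, D. Kwon, S. Wright, and R. Nowak, "A fully first-order method for stochastic bilevel optimization," *ICML*, 2023.

[19] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[20] M. Even et al., "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," *NeurIPS*, 2021.

[21] Q. Zhang and A. Cutkosky, "Random scaling and momentum for non-smooth non-convex optimization," *ICML*, 2024.

[22] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *ICML*, 2022.

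[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points," parts I and II, *Mathematical Programming*, 2020 and 2021.

[24] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[25] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[26] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

## Appendix

### Proof of Lemma 1

Write
$$
P(\theta,r)=\frac{y(\theta+tr)+y(\theta-tr)}2\in Y,\qquad Q(\theta,r)=\frac{y(\theta+tr)-y(\theta-tr)}{2t}.
$$
The Lagrangian (2) is stationary in $(p,r)$ exactly when $p=P(\theta,r)$ and $r=\nabla_yh(\theta,p)$. The map $r\mapsto\nabla_yh(\theta,P(\theta,r))$ is a contraction with factor $Mt\le1/128$. There is therefore a unique solution $(p(\theta),r(\theta))$. It satisfies $\|r\|\le1$ and $\|p-y(\theta)\|\le t$.

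For two arguments $\theta,\theta'$,
$$
\|p-p'\|\le\|\theta-\theta'\|+t\|r-r'\|,\qquad\|r-r'\|\le M(\|\theta-\theta'\|+\|p-p'\|).
$$
Hence $r$ is $3M$-Lipschitz and $p$ is $2$-Lipschitz.

Define $F_t(\theta)=\mathcal L_t(\theta,p(\theta),r(\theta))$. The function $\mathcal L_t$ is differentiable, its $(p,r)$-derivatives vanish at this point, and $(p,r)$ is Lipschitz in $\theta$. A first-order expansion therefore gives
$$
\nabla F_t(\theta)=\nabla_\theta h(\theta,p(\theta))+Q(\theta,r(\theta)).
$$
Its Lipschitz constant is at most $3M+(1+3Mt)/t\le2/t$.

With $y=y(\theta)$, we have
$$
F_t-F=\big[h(\theta,p)+\langle r,y-p\rangle-h(\theta,y)\big]+\Big[\frac{\Phi(\theta+tr)-\Phi(\theta-tr)}{2t}-\langle r,y\rangle\Big].
$$
The brackets are bounded in absolute value by $Mt^2/2$ and $t/2$. Thus $|F_t-F|\le t$.

For $q\in Y$, put $\mathcal G(q)=\nabla_\theta h(\theta,q)+Q(\theta,\nabla_yh(\theta,q))$. Since $Q$ is $1$-Lipschitz in $r$, the map $\mathcal G$ is $2M$-Lipschitz. We have $\nabla F_t=\mathcal G(p)$, while (3) with exact responses equals $\bar g:=\mathcal G(y(\theta))$. With $\nu=t\epsilon/128$, this gives
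$$
\|\bar g-\nabla F_t\|\le2Mt\le\frac\epsilon{64},\qquad\|g-\bar g\|\le2M\nu+\frac\nu t\le\frac\epsilon{64}.\tag{6}
$$
Adding the two bounds finishes the proof. ∎

### Proof of Lemma 2

Fix $\theta$ and let $(a,r)=\nabla h(\theta,y(\theta))$. Write
$$
F(\theta')=\langle a,\theta'\rangle+\langle r,y(\theta')\rangle+E(\theta').
$$
The map $\theta'\mapsto(\theta',y(\theta'))$ is $\sqrt2$-Lipschitz. It sends $B(\theta,2t)$ into the convex set $B(\theta,2t)\times(Y\cap B(y(\theta),2t))$, on which $\|\nabla h-(a,r)\|\le2\sqrt2Mt$. Hence $E$ is $4Mt$-Lipschitz on $B(\theta,2t)$.

Let a superscript $\kappa$ denote convolution with a smooth probability density supported in the ball of radius $\kappa<t$. The Jacobian $Dy^\kappa=\nabla^2\Phi^\kappa$ is symmetric, so $\nabla\langle r,y^\kappa\rangle=Dy^\kappa\,r$. Integrating along the direction $r$ gives
$$
a+\frac{y^\kappa(\theta+tr)-y^\kappa(\theta-tr)}{2t}=\frac1{2t}\int_{-t}^t(\nabla F^\kappa-\nabla E^\kappa)(\theta+sr)\,ds.
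$$
The contribution of $F^\kappa$ is an average of gradients of $F$ within distance $2t$ of $\theta$, so it lies in $\partial_{2t}F(\theta)$. The contribution of $E^\kappa$ has norm at most $4Mt\le\epsilon/32$.

Letting $\kappa\to0$ yields $\operatorname{dist}(\bar g,\partial_{2t}F(\theta))\le\epsilon/32$. The claim follows from (6). ∎

### Proof of Lemma 3

Put $b=\epsilon/32$ and $W_k=F_t(\theta_k)+\|v_k\|^2/(2\eta)$. For each executed step,
$$
\begin{aligned}
W_{k+1}-W_k={}&\big[F_t(\phi_k)-F_t(\theta_k)-\langle\nabla F_t(\phi_k),v_k\rangle\big]\\
&+\langle\nabla F_t(\phi_k)-g_k,v_k\rangle\\
&+\big[F_t(\theta_{k+1})-F_t(\phi_k)+\tfrac\eta2\|g_k\|^2\big].
\end{aligned}
$$
For $f(s)=F_t(\theta_k+sv_k)$, integration by parts gives $\int_0^\infty(f(s)-f(0)-f'(s))e^{-s}ds=0$. The first line therefore has mean zero given the earlier steps. All terms are integrable because $\nabla F_t$ is Lipschitz.

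The second line is at most $bV$. By Lemma 1 and $\eta=t/4$, the third line is at most
$$
-\tfrac\eta4\|g_k\|^2+\eta b\|g_k\|\le\eta b^2.
$$
Since $D=KV\epsilon/4=\eta K^2\epsilon^2/8$, we have $K(bV+\eta b^2)\le D/4$. A break leaves $\|v\|^2/(2\eta)\ge D$. Optional stopping gives
$$
\mathbb EF_t(\theta_+)\le F_t(\theta_0)+D/4-D\,\mathbb P(\text{break}).
$$
By Markov's inequality, $\mathbb P(\sum_k\xi_k>4K)\le1/4$. Hence $\mathbb P(\text{break})+\mathbb P(\text{return})\ge3/4$, which proves the stated inequality.

Finally, $K\ge\frac12\sqrt{\delta/(5\eta\epsilon)}$ gives $D\ge\delta\epsilon/160$. ∎

### Proof of Lemma 4

(i) Put $\Sigma_j=\sum_{i\ge j}\gamma_i^2$. At a given $u$, let $j_0\ge1$ be the first index with $\Sigma_{j_0}\le1$. For $j<j_0$, the vector $b_j$ vanishes near $u$. Also $\sum_{j\ge j_0}\gamma_{j-1}^2\le2$, so $\|b\|\le2$.

Differentiate along a unit vector $v$, with $v_0=0$. For $j\ge j_0$, the first two derivatives of $\Sigma_j$ are bounded by $C$, by Cauchy–Schwarz. The first two derivatives of $\gamma_{j-1}$ are bounded by $C|v_{j-1}|$. Therefore
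$$
\|b'\|^2+\|b''\|^2\le C\sum_{j\ge j_0}(\gamma_{j-1}^2+v_{j-1}^2)\le C.
$$
Fix an absolute constant $\Lambda\ge9\sup\|Db\|+2$.

The middle term of $N$ is supported in $\|z\|\le20$, and $\Upsilon\le3$. The bounds on $N$ follow. The bounds on $S$ follow from $\|A\|\le4$ and $\|Az\|^2\le4z^\top Az$, since $\sigma$ is eventually constant.

(ii) Let $x\in X_i$. Multiplication by $A$ extends the support by at most one coordinate within a block, so $S$ is a chain.

The gradient $\nabla_zN$ is a linear combination of $z$ and $b(u)$. The $e$-component of $b_j$ is nonzero only if $j=1$ or $u_{j-1}\ne0$, and then it lies in $X_{i+1}$. The $e'$-component is nonzero only if $u_j\ne0$, and then it lies in $X_i$.

If the coordinate $u_j$ lies outside $X_i$, then $u_j=0$ and $\langle e',z_j\rangle=0$. Since $\Gamma'(0)=\Upsilon'(0)=0$, we get $\partial_{u_j}N=0$.

(iii) Suppose the displayed vector has norm below $c_0$. From $\|b\|\le2$ and $\Gamma'\le2$,
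$$
\langle\nabla_zN,z\rangle\ge(\min\{\|z\|,10\}-8)\|z\|.
$$
The other two terms have nonnegative inner product with $(z,0)$. Hence $\|z\|\le9$, so $w=1$ and $\nabla_zN=z-b$. With $B=(I+A/\lambda)^{-1}$, we obt$\!$ain
$$
\|z-Bb\|\le c_0+9\omega\le2c_0.
$$

On one block, the nonzero eigenvalues of $A$ are at least $4\sin^2(\pi/(6k))\ge8\lambda$. Thus $B$ is the projection onto constants plus a matrix of norm at most $1/9$. Consequently $\langle e',Be\rangle\ge1/3-1/9=2/9$ and $0\le\langle e',Be'\rangle\le1$.

If some $u_j$ lies in $(-\infty,-1]\cup[1,2]$, the $u_j$-component of the displayed vector is at most $-\Lambda+9\|Db\|+2\omega\le-1$. This is a contradiction.

Otherwise every $\gamma_i$ is locally constant and equals $0$ or $1$. Let $j-1$ be the last index with $\gamma_{j-1}=1$. Since $u_m<1$, we have $j\le m$ and $|u_j|<1$. Near $u$, the only nonzero block of $b$ is $b_j=e+u_je'/9$. The $u_j$-component is then at most
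$$
-\tfrac19\langle e',z_j\rangle+\omega\le-\tfrac19\big(\tfrac29-\tfrac19-2c_0\big)+\omega<-c_0,
$$
which is again a contradiction. ∎

### Proof of Lemma 5

Put $\tau_0=\sqrt n\,\tau$. For $0\le i\le T$, define
$$
q_i(x)=\tau_0^{-2}\sum_{l\text{ outside }X_i}(|x_l|-\tau)_+^2,\qquad\kappa_i=\bar\Gamma(q_i),\qquad\pi_i=\kappa_i-\kappa_{i-1},
$$
with $\kappa_{-1}=0$. The weights $\pi_i$ are nonnegative and sum to one. Set
$$
\tilde f=\sum_{i=0}^T\pi_i\,(f\circ\Pi_{i+1})=f+\sum_{i=0}^T\pi_iE_i,\qquad E_i=f\circ\Pi_{i+1}-f.
$$
Suppose all coordinates outside $X_i$ have absolute value below $\tau$. Then $\pi_j=0$ for $j>i$, and the remaining weights depend only on $\Pi_ix$. This proves the last claim of the lemma.

Now fix $x$ and let $i_0$ be the first index with $q_{i_0}(x)\le2$. Weights with smaller index vanish near $x$, and $\|x-\Pi_{i_0}x\|\le3\tau_0$. For $i\ge i_0$, the chain property shows that $E_i$ and $\nabla E_i$ vanish at $\Pi_{i_0}x$. Since $\nabla E_i$ is $2$-Lipschitz,
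$$
|E_i(x)|\le9\tau_0^2,\qquad\|\nabla E_i(x)\|\le6\tau_0.
$$

Let primes denote derivatives along a unit vector, with second derivatives taken almost everywhere. Consider $q_i$, $\tau_0q_i'$ and $\tau_0^2q_i''$ as sequences in $i\ge i_0$. They end at zero and have total variation at most $2$, $2\sqrt2$ and $2$ respectively, the second by Cauchy–Schwarz. Using
$$
\kappa_i'=\bar\Gamma'(q_i)q_i',\qquad\kappa_i''=\bar\Gamma''(q_i)(q_i')^2+\bar\Gamma'(q_i)q_i'',
$$
we get $\sum_i|\pi_i'|\le C/\tau_0$ and $\sum_i|\pi_i''|\le C/\tau_0^2$.

The product rule now bounds $\tilde f-f$ by $C\tau_0^2$, its gradient by $C\tau_0$, and its Hessian by $C$ almost everywhere. Since $\nabla\tilde f$ is locally Lipschitz, it is globally $C$-Lipschitz. ∎
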